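# The Exact Limits of Hard Self-Attention on Hierarchical Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers with hard attention recognize some recursive languages, such as $a^nb^n$, and fail on others, such as the Dyck languages. We determine the boundary for all visibly pushdown languages, the languages of bracketed parse trees. Such a language is recognized exactly when it avoids two patterns: modular counting, and recursion that can lengthen its two sides in different proportions. The criterion is decidable. It is the same for dot-product transformers with ReLU networks as for transformers with arbitrary score and activation functions. The second obstacle does not follow from circuit lower bounds: it excludes a simple language of center-embedded agreement that we show to be in $\mathrm{AC}^0$. Our lower bound rests on a structure theorem. Under any input distribution, $o(n)$ bits of information confine almost all activations to lists of constant size.

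## 1 Introduction

The theory of transformers has been concerned from the start with whether attention can replace a stack. Hahn (2020) proved that transformers with hard attention recognize neither PARITY nor the Dyck languages. He also observed that they do recognize $a^nb^n$, so unbounded recursion is not itself the obstacle. Later work settled which regular languages hard attention recognizes. For hierarchical languages, it has supplied examples on both sides but no criterion.

We give a criterion for the **visibly pushdown languages**. This class contains the regular languages, the Dyck languages, and the bracketed parse trees of every context-free grammar. There are exactly two obstacles. A **counter** generalizes PARITY. **Drift** arises when one constituent can be embedded recursively in two ways that add material to its left and right in different proportions.

Center-embedded agreement illustrates drift. Let nouns be nested on the left and verbs on the right, with each verb agreeing with its noun in number. If every noun and verb is one token, hard attention recognizes the language at any depth. If the plural ending of the noun is a separate token, no hard-attention transformer recognizes it, and accuracy on minimal pairs tends to chance.

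This failure needs a new explanation. Hard attention can be simulated by constant-depth circuits, and on regular languages the two models coincide. We show that circuits do recognize the agreement language, so the models differ already on linear context-free languages.

Section 2 reviews earlier work, and Sections 3 and 4 define the model and the languages. Section 5 proves the characterization. Section 6 proves the separation from circuits, and Section 7 discusses the scope of the results.

## 2 Related Work

**Prior Work on Hard Attention.** Hahn (2020) showed that fixing a small fraction of the input can make the output depend on boundedly many symbols. Hao et al. (2022) placed his model in $\mathrm{AC}^0$, the class of polynomial-size, constant-depth circuits. Barceló et al. (2024) proved that hard attention recognizes every regular language in $\mathrm{AC}^0$. They separated the two classes with a language defined by circuits for approximate majority, and asked which part of $\mathrm{AC}^0$ hard attention captures. Yang et al. (2024) showed that masked hard attention without positional embeddings recognizes exactly the star-free languages. Positive results on hierarchical structure include Dyck languages of bounded depth (Yao et al., 2021) and palindromes (see Ryvkin, 2025).

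**Circuit Complexity of Formal Languages.** Barrington et al. (1992) characterized the regular languages in $\mathrm{AC}^0$, and Krebs et al. (2015) extended this to visibly counter languages. Closest to our work, Göller and Grosshans (2024) classified the visibly pushdown languages up to a family of *intermediate* languages. They could not place any intermediate language inside or outside $\mathrm{AC}^0$, and conjectured that none is even in $\mathrm{ACC}^0$. Our two patterns are adapted from their notions of quasi-counterfreeness and length-synchronicity. Our lower bound covers the intermediate case.

**Origins of the Techniques.** Lemma 4 is an average-case form of Hahn's depth reduction, proved greedily in the manner of Chaudhuri and Radhakrishnan (1996). Lemma 5 combines a container argument (Kleitman and Winston, 1982) with the energy increment used in regularity lemmas (Tao, 2006). Section 6 borrows extremal substrings in sliding windows from string synchronization (Kempa and Kociumaka, 2019), and first differences from Cole and Vishkin (1986).

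## 3 Hard Self-Attention

An input is a word $x_1\dots x_n$ whose last symbol is an end marker. The activation $y_i^{(0)}$ is any function of $(x_i,i,n)$. There are $L$ further layers, each with a fixed number of heads. A head at position $i$ of layer $k$ scores each position $j$ by a real function of $y_i^{(k-1)}$ and $y_j^{(k-1)}$. It retrieves the activation with the highest score, taking the leftmost in a tie. Then $y_i^{(k)}$ is a function of $y_i^{(k-1)}$ and the retrieved activations. Acceptance is a function of $y_n^{(L)}$.

As in Hahn (2020), all these functions are arbitrary. We call a transformer **standard** if it has the form studied by Barceló et al. (2024). There, activations are vectors of fixed dimension, and layer 0 adds a symbol embedding to a positional embedding depending on $i$ and $n$. Scores are dot products of affine images, and position-wise functions are ReLU networks.

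**Normal Form.** For lower bounds, we may give every head its own layer and let activations retain everything they see (compare Hao et al., 2022). Thus $y_i^{(0)}=(x_i,i,n)$ and $y_i^{(k)}=(q,t)$, where the **query** $q$ is $y_i^{(k-1)}$ and the **target** $t$ is the retrieved activation.

A **node** is a pair consisting of a layer and a position. Every possible value of an activation determines its node. A value is **present** on an input if its node takes that value. Each value $q$ defines a linear order $\prec_q$ on the values of its layer: by decreasing score, then by position, then arbitrarily. The target of $q$ is the first present value in this order.

## 4 Visibly Pushdown Languages

The alphabet is divided into **calls** (opening brackets), **returns** (closing brackets), and internal symbols. The **height** of a word is its number of calls minus its number of returns. A word is **well-matched** if it has height 0 and no prefix has negative height.

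A **context** is a pair $\gamma=(u,v)$ such that $uv$ is well-matched. Its height is that of $u$. It acts on well-matched words by $w\mapsto uwv$, and contexts compose accordingly.

Let $\mathcal L$ be a set of well-matched words. Two well-matched words are in the same **class** if the same contexts take them into $\mathcal L$. The language is **visibly pushdown** if it has finitely many classes. This is equivalent to the definition by automata, and the classes and the action of contexts on them are computable from an automaton (Alur et al., 2005; Göller and Grosshans, 2024). A class is **live** if some context takes it into $\mathcal L$. A **loop** at a class is a context that fixes it.

**Counters.** A counter consists of contexts $(u_0,v_0)$ and $(u_1,v_1)$ with $|u_0|=|u_1|$ and $|v_0|=|v_1|$, together with at least two distinct classes. The first context fixes each of these classes, and the second permutes them cyclically. PARITY has a counter with contexts $(0,\epsilon)$ and $(1,\epsilon)$.

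**Drift.** The language has drift if some live class has loops $(u_0,v_0)$ and $(u_1,v_1)$ of positive height with
$$|u_0|/|v_0|\ne|u_1|/|v_1|. \tag{1}$$
Dyck languages have drift, since a word can be wrapped both as $(w)$ and as $(()w)$.

**AGREE** is the language generated by
$$S\to\epsilon\mid \mathtt a\,S\,\mathtt b_0\mid \mathtt{ac}\,S\,\mathtt b_1 .$$
The call $\mathtt a$ is a noun, the internal symbol $\mathtt c$ is a plural ending, and the returns $\mathtt b_0,\mathtt b_1$ are singular and plural verbs. AGREE has drift. It is the intermediate language $\mathcal L_{1,2}$ of Göller and Grosshans.

## 5 Results for Transformers

**Theorem 1.** *For a visibly pushdown language $\mathcal L$, the following are equivalent:*

1. *Some hard-attention transformer recognizes $\mathcal L$.*
2. *Some standard hard-attention transformer recognizes $\mathcal L$.*
3. *$\mathcal L$ has neither a counter nor drift.*

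*Given an automaton for $\mathcal L$, it is decidable whether they hold.*

The main step is to show that drift prevents a transformer from comparing the two sides of a word. Fix words $\bar u,w,\bar v$ and nonempty words $u_0,u_1,v_0,v_1$ satisfying (1). For $z,z'\in\{0,1\}^{2m}$, put
$$W(z,z')=\bar u\;u_{z_{2m}}\cdots u_{z_1}\;w\;v_{z'_1}\cdots v_{z'_{2m}}\;\bar v .$$
Let $z$ be uniform among the strings with $m$ ones, so that the input length $n=\Theta(m)$ is fixed. A **site** is an index $s\le m$ with $z_{2s-1}\ne z_{2s}$. Exchanging these two bits gives $z^s$. The expected number of sites is at least $m/2$.

A site defines four words, by choosing $z$ or $z^s$ on the left and $z$ or $z^s$ on the right. A node is **one-sided** at the site if its activation on these words depends only on the left choice or only on the right choice.

**Theorem 2.** *For every hard-attention transformer, the expected number of sites at which some node is not one-sided is $o(n)$.*

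**Corollary 3.** *No hard-attention transformer recognizes AGREE. On the four words of a uniformly random pair $(z,s)$, its expected accuracy tends to $1/2$.*

*Proof.* Take $u_0=\mathtt a$, $u_1=\mathtt{ac}$, $v_i=\mathtt b_i$, and $\bar u=w=\bar v=\epsilon$. Then $W(z,z')$ is in AGREE exactly when $z=z'$. A one-sided output node classifies exactly two of the four words correctly. ∎

**Discussion.** Fusing $\mathtt{ac}$ into a single call removes the drift and creates no counter, so the resulting language is recognized. Both versions can be made false by fixing one symbol. Hahn's restriction theorem therefore does not distinguish them.

**Proof Idea.** Exchanging the bits at a typical site changes only boundedly many nodes. If the effects of the left and right exchanges met, the transformer would in effect know where the partner of the left site lies. Under drift, that location follows a random walk. We show that activations are too predictable to contain this information.

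The first ingredient bounds the number of changed nodes.

**Lemma 4 (Restriction Lemma).** *For every transformer and $\delta>0$, there is a constant $c$ with the following property. Suppose an input of length $n$ is a function of independent fair bits, with each symbol depending on at most one bit. Then one can adaptively reveal at most $\delta n$ bits in expectation so that, afterwards, every activation depends on at most $c$ unrevealed bits.*

The second expresses predictability. A **sketch** is a function of the input that takes $2^{o(n)}$ values on inputs of length $n$.

**Lemma 5 (List Lemma).** *Let a transformer and $\delta>0$ be given, together with a random input of length $n$ for infinitely many $n$. On an infinite subset of these lengths, there are a constant $C$, a sketch $Z$, and lists $\Lambda_1,\dots,\Lambda_n$ of size at most $C$ determined by $Z$, such that*
$$\mathbb E\,\bigl|\{i: y_i^{(L)}\notin\Lambda_i\}\bigr|\le\delta n .$$

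It is essential that $C$ stays constant while the information per position tends to zero. With $\varepsilon n$ bits and lists allowed to grow as $\varepsilon\to0$, one could describe the random walk by recording it at regular intervals.

### 5.1 Proving Theorem 2 from the Lemmas

Write $W=W(z,z)$ and $W'=W(z^s,z^s)$. The **left edit** at $s$ turns $W$ into $W(z^s,z)$, and the **right edit** turns it into $W(z,z^s)$. Let $\Delta_s$ be the set of nodes that differ between $W$ and $W'$.

Call a site **$k$-clean** if all nodes in layers up to $k$ are one-sided. Every site is 0-clean. It suffices to show, for each $k\ge1$, that in expectation $o(n)$ sites are $(k-1)$-clean but not $k$-clean. The **cascade** of an edit is the set of nodes in layers up to $k$ that it changes.

**Stage 1: Collisions.** Let $s$ be $(k-1)$-clean, and consider a node of layer $k$ outside $\Delta_s$. Its query and target are the same on $W$ and $W'$. Being one-sided, they are present on all four words. Any competing value present on one of the four words is present on $W$ or $W'$, where it loses to the target. So the node is constant on all four words. Nodes of lower layers outside $\Delta_s$ are also constant, because they are one-sided. Both cascades therefore lie in $\Delta_s$.

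Now suppose a node of layer $k$ is not one-sided. Its values on $W$ and $W'$ then differ. If each of these two values also occurred on one of the two edited words, the node would be one-sided. Hence either both edited words differ from $W$ at this node, or both differ from $W'$.

In the first case the two cascades intersect, which we call a **collision**. The bijection $(z,s)\mapsto(z^s,s)$ preserves cleanness and exchanges the two cases. So it suffices to bound the number of $(k-1)$-clean sites with a collision. Suppose that their expected number is at least $5\delta n$ for infinitely many $n$, where $\delta>0$.

**Stage 2: Most cascades are small.** Condition on the set of sites and on the bits outside them. The orientations of the sites are then independent fair bits, so Lemma 4 applies. Every node lies in $\Delta_s$ for at most $c$ unrevealed sites $s$.

Put $K=\lceil c(L+1)/\delta\rceil$, and call a site **good** if it is unrevealed and $|\Delta_s|\le K$. There are $(L+1)n$ nodes, so in expectation at most $2\delta n$ sites are not good.

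**Stage 3: A transformer can follow small cascades.** Associate four edits with each position $i$. Two overwrite the factor starting at $i$ with $u_0u_1$ or $u_1u_0$. Two overwrite the factor ending at $i$ with $v_0v_1$ or $v_1v_0$. We construct an auxiliary transformer in which $i$ computes, for each edit, the cascade and its new values, or learns that the cascade has more than $K$ nodes.

For layer 0, position $i$ reads the overwritten symbols. Suppose it knows the changes in one layer, of which there are at most $K$. It finds the changes in the next layer as follows.

- Every position $j$ retrieves the first $K+1$ present values in the order of its own query. If the edit leaves that query unchanged, the new target of $j$ is one of these values or one of the new values known to $i$. It is therefore a function of the activations at $i$ and $j$. Using $K+1$ layers, $i$ retrieves up to $K+1$ such positions $j$ whose target changes.
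- For each changed query, $i$ retrieves the first unchanged present value in the order of the new query. Comparing it with the new values gives the new target.

This takes a constant number of layers.

**Stage 4: Collisions locate partners.** Apply Lemma 5 to the auxiliary transformer on the random input $W$. We obtain a sketch $Z$ that determines sets $N(i)$ of at most $C$ nodes, for a constant $C$. For all but $\delta n$ positions $i$ in expectation, $N(i)$ contains every cascade of size at most $K$ belonging to an edit at $i$.

Call a node **heavy** if it lies in more than $cC/\delta$ of the sets $N(i)$. There are at most $\delta n/c$ heavy nodes, so at most $\delta n$ good sites have a heavy node in $\Delta_s$. Let $\Gamma_Z(i)$ be the set of positions $j$ such that $N(i)$ and $N(j)$ share a node that is not heavy. Then $|\Gamma_Z(i)|\le cC^2/\delta$.

For $s\le m$, let $\alpha(s)$ be the first position of the left factor encoding bits $2s-1$ and $2s$. Let $\beta(s)$ be the last position of the corresponding right factor. These positions are all distinct. From the collisions of Stage 1, discard the sites that are not good, those whose lists fail at $\alpha(s)$ or $\beta(s)$, and those with a heavy node in $\Delta_s$. In expectation at least $\delta n$ sites remain, and each satisfies
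$$\beta(s)\in\Gamma_Z(\alpha(s)). \tag{2}$$

**Stage 5: Partners cannot be located.** Fix one value of $Z$, and hence one map $\Gamma$. Temporarily let the bits of $z$ be independent and fair, keeping the position of $w$ fixed. Then $(\alpha(s),\beta(s))$ is a random walk.

By (1), its displacement determines how many zeros and ones were read. Condition on the walk up to some index. A given point whose first coordinate is $d$ further left is then visited with probability $O(d^{-1/2})$, because this requires a prescribed number of ones among a prescribed number $\Theta(d)$ of bits. Over the next $R$ indices we have $d=O(R)$. For each $d$, boundedly many points satisfy (2). So (2) holds at $O(\sqrt R)$ of these indices in conditional expectation.

Take $R$ to be a large constant and apply Azuma's inequality to consecutive blocks of $R$ indices. The probability that (2) holds at least $\delta n/2$ times is $2^{-\Omega(n)}$. Conditioning on $m$ ones multiplies this by at most $2m+1$. A union bound over the values of $Z$ multiplies it by $2^{o(n)}$. Thus (2) holds at most $\delta n/2+o(n)$ times in expectation, contradicting Stage 4. ∎

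### 5.2 Proving the Restriction Lemma

We proceed layer by layer, spending $\delta n/L$ bits in expectation on each. Suppose every activation of the current layer depends on at most $c$ unrevealed bits. A **term** is a position together with an assignment to these bits. There are at most $N=2^cn$ terms, and each yields a value. A term is **open** if it is consistent with the bits revealed so far.

Fix a large constant $r$. If $n<r$, nothing needs to be revealed, so assume $n\ge r$. Each value $q$ yielded by a term orders the terms according to $\prec_q$, with ties broken arbitrarily. Call $q$ **settled** if one of its first $r$ open terms is known to be true. Once settled, a value stays settled.

While $h>0$ values are unsettled, some term is among the first $r$ open terms for at least $hr/N$ of them. Reveal its bits. With probability at least $2^{-c}$ it is true, and all these values become settled. After $\lceil (N/r)\ln r\rceil$ successes we have $h\le N/r$, and every further success settles at least one value. The expected number of revealed bits is therefore at most
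$$c\,2^c\,(N/r)(2+\ln r),$$
which is below $\delta n/L$ for large $r$.

Finally, the target of each possible query is determined by its first $r$ open terms. Every activation of the next layer thus depends on at most $c+2^crc$ unrevealed bits. ∎

### 5.3 Proving the List Lemma

**Stage 1: Describing absent values.** Let $\mathcal V$ be a set of at most $N$ values of one layer. For $q\in\mathcal V$, let $B_q$ consist of the values in $\mathcal V$ that precede every present value under $\prec_q$. For each $r\ge2$, there is a set $U\subseteq\mathcal V$ of absent values such that
$$|B_q\setminus U|<r\quad\text{for all }q\in\mathcal V, \tag{3}$$
and only $2^{O(N\log r/r)}$ sets $U$ occur as the input varies.

To construct $U$, start with the empty set and go through the values $q$ in a fixed order. While $|B_q\setminus U|\ge r$, add the first $r$ elements of $\mathcal V\setminus U$ under $\prec_q$. They lie in $B_q$, so they are absent. There are at most $N/r$ steps, and $U$ is determined by the multiset of values $q$ used. This gives the stated count.

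We deduce a weak form of the lemma:

> $(\ast)$ For every $\varepsilon>0$, there are a constant $c$ and a function of the input with at most $2^{\varepsilon n}$ values, given which every activation has at most $c$ possibilities.

Indeed, suppose $(\ast)$ holds for one layer with $\varepsilon/2$. Let $\mathcal V$ consist of the at most $cn$ possible values, and additionally record $U$ for a large constant $r$. By (3), each possible query has at most $r$ possible targets. This proves $(\ast)$ for the next layer.

**Stage 2: Popular targets.** We prove the lemma by induction over layers. Layer 0 is immediate. For the inductive step, define the **popularity** of a value as the number of positions that have it as their target. Let $f_n(M)$ be the expected fraction of positions whose target has popularity greater than $M$.

Pass to a subsequence on which $f_n(M)$ converges for every integer $M$. These limits decrease to some $f_\infty$ as $M$ grows. Choose $M_n\to\infty$ slowly enough that $f_n(M_n)\to f_\infty$. Then a sufficiently large constant $M$ satisfies
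$$f_n(M)-f_n(M_n)\le\delta\quad\text{for all large }n. \tag{4}$$

Let $P$ be the set of targets with popularity greater than $M_n$. Since $|P|\le n/M_n$, statement $(\ast)$ shows that $P$ takes at most $2^{\varepsilon n+o(n)}$ values for every $\varepsilon>0$. So $P$ is a sketch. If the target of $q$ is in $P$, it is the first element of $P$ under $\prec_q$.

By induction, the previous layer has a sketch $Z_0$ and lists of size $C$ that miss at most $\delta n/M$ activations in expectation. Given $Z_0$ and $P$, lists of size $C$ cover all positions whose query is listed and whose target is in $P$.

Call a position **tame** if its query and target are both listed and its target has popularity at most $M$. In expectation, at most $3\delta n$ positions are neither covered nor tame. Namely, at most $\delta n$ have an unlisted query, at most $\delta n$ have an unlisted target of popularity at most $M$, and at most $\delta n$ are counted in (4).

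**Stage 3: Tame positions.** Let $\mathcal V$ be the union of the lists of the previous layer, so $|\mathcal V|\le Cn$. Let $Z$ be a sketch that determines $Z_0$ and $P$. For $q,t\in\mathcal V$, put
$$p(t)=\Pr[t\text{ is present}\mid Z],\qquad \pi(q,t)=\Pr[\text{a tame position has activation }(q,t)\mid Z].$$
Then
$$\sum_t\pi(q,t)\le1,\qquad \sum_q\pi(q,t)\le M\,p(t). \tag{5}$$
At each position, at most $R$ pairs have $\pi(q,t)\ge1/R$. Suppose that, for some constant $R$ and infinitely many $n$, listing these pairs misses at most $\delta n$ tame positions in expectation. Then the inductive step is complete, with $4\delta$ in place of $\delta$.

Otherwise we refine $Z$. There is a sequence $R_n\to\infty$ such that the weights $\pi'=\pi\cdot\mathbf 1[\pi<1/R_n]$ have expected total at least $\delta n$. Put $m_q=\sum_t\pi'(q,t)$. By Cauchy–Schwarz, $\mathbb E\sum_qm_q^2\ge\delta^2n/C$.

When the activation $(q,t)$ occurs, $B_q$ consists of the values of $\mathcal V$ preceding $t$. For fixed $q$, these events are disjoint. Therefore
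$$\mathbb E\Bigl[\sum_{t'\in B_q}\pi'(q,t')\Bigm|Z\Bigr]\ \ge\sum_{t'\prec_q t}\pi'(q,t')\,\pi'(q,t)\ \ge\ \frac{m_q^2-1/R_n}{2}.$$
Apply Stage 1 with $r=\lceil\sqrt{R_n}\rceil$. Then $Z'=(Z,U)$ is a sketch. By (3), the part of $B_q$ outside $U$ has weight at most $r/R_n=o(1)$. Summing over $q$ and using (5) gives, for large $n$,
$$\mathbb E\sum_{t\in U}p(t)\ge\theta n,\qquad \theta=\frac{\delta^2}{3CM}.$$

Let $p'(t)=\Pr[t\text{ is present}\mid Z']$. It vanishes on $U$, and $p=\mathbb E[p'\mid Z]$. Hence
$$\mathbb E\sum_{t\in\mathcal V}p'(t)^2-\mathbb E\sum_{t\in\mathcal V}p(t)^2=\mathbb E\sum_{t\in\mathcal V}\bigl(p'(t)-p(t)\bigr)^2\ge\frac{\theta^2n}{C}.$$
We always have $\sum_tp(t)^2\le\sum_tp(t)\le n$. So $Z$ can be refined at most $C/\theta^2$ times before the first alternative holds. ∎

### 5.4 Proving That the Patterns Are Obstacles

We show that statement 1 of Theorem 1 implies statement 3. Suppose inputs of length $O(m)$ encode $m$ bits, with each symbol depending on at most one bit. By Lemma 4, fixing some $m/4$ bits makes the output depend on boundedly many others. Thus, for large $m$, a transformer cannot compute a nonconstant function of the number of ones modulo a constant. Nor can it test whether exactly half the bits are ones.

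**Counters.** Start with a word in one class of the counter, and apply $(u_0,v_0)$ or $(u_1,v_1)$ according to each bit. Then apply a context that separates two classes of the counter. Membership in $\mathcal L$ is a nonconstant function of the number of ones modulo the length of the cycle. So $\mathcal L$ is not recognized.

**Drift.** Suppose $\mathcal L$ is recognized, and a live class $\rho$ has loops satisfying (1). Replace the loops by powers so that their heights agree. Each $\gamma_{ij}=(u_i,v_j)$ is then a context. After taking a further common power, all four act idempotently on the classes.

Fix $w\in\rho$. Apply Theorem 2 to each context $(\bar u,\bar v)$ in a finite set that separates all classes. For large $m$, some pair $(z,s)$ makes the output one-sided for all these contexts at once. The words $W(z,z)$ and $W(z^s,z^s)$ agree on membership, so $W(z^s,z)$ agrees with them.

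Consequently, the part of $W(z^s,z)$ between $\bar u$ and $\bar v$ is in $\rho$. This gives a loop $\gamma\,\gamma_{ij}\gamma_{ji}$ at $\rho$, where $i\neq j$, the context $\gamma$ comes from the later bits of $z$, and the rightmost context acts first. By idempotence, the following are all loops at $\rho$:
$$\gamma\,\gamma_{ij}\gamma_{ji}\,\gamma_{ji},\qquad \gamma\,\gamma_{ij}\gamma_{ji}\,\gamma_{ii},\qquad \gamma\,\gamma_{ij}\gamma_{ji}\,\gamma_{jj}.$$
The first has the same right word as the second and the same left word as the third. By (1), $|u_0|\ne|u_1|$ or $|v_0|\ne|v_1|$. Up to left–right symmetry, we have thus found loops $(u,v)$ and $(u',v)$ of positive height with $|u|\ne|u'|$.

For even $m$, encode each of $m$ bits to the left of $w$ by $u^{|u'|}$ or $(u')^{|u|}$. These two words have equal length. Place $v^{m(|u|+|u'|)/2}$ to the right, and apply a context taking $\rho$ into $\mathcal L$. If exactly half the bits are ones, the result is in $\mathcal L$. Otherwise its height is nonzero. This is a contradiction. ∎

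### 5.5 Constructing the Transformer

Assume that $\mathcal L$ has neither pattern. We construct a standard transformer that parses its input from the inside out.

**Basic Operations.** Each position holds a constant number of integer registers of magnitude $O(n)$. The following operations take constantly many layers.

- Reading a register at a computed position $t$. This uses the score $2tj-j^2$.
- Finding the nearest marked position on the right (Barceló et al., 2024, proof of Proposition 3), or symmetrically on the left.
- Addition, comparison, division by constants, and conditional assignment. ReLU networks add and compare integers. Quotients can be tabulated in the positional embeddings. Attending with score $\pm j$ turns a bit into $0$ or $n-1$, and a multiple of this offset switches a ReLU off.

A finite automaton is **counter-free** if no word permutes two or more of its states cyclically. Its state after each prefix is definable in past temporal logic (McNaughton and Papert, 1971; Kamp, 1968; see Diekert and Gastin, 2008), so the basic operations compute it. Adding letters that act as the identity or reset the state preserves counter-freeness. We can therefore run such an automaton on many disjoint intervals at once, in either direction.

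**Components.** Group the live classes into **components** by mutual reachability under contexts. A component $S$ is **vertical** if a context of positive height maps some class of $S$ into $S$.

In that case, fix $\rho\in S$. It has a loop of positive height, with some ratio $\lambda=|u|/|v|$. Composing any other loop at $\rho$ with this one shows that it too satisfies $|u|=\lambda|v|$, since there is no drift. Every context between two classes of $S$ becomes a loop at $\rho$ after composition with contexts from a fixed finite set. It therefore satisfies
$$\bigl||u|-\lambda|v|\bigr|=O(1). \tag{6}$$
Taking powers shows that every loop in $S$ satisfies $|u|=\lambda|v|$ exactly. By (6), we can choose $B\ge2$ bounding $|f|$ for all contexts $(f,\epsilon)$ and $(\epsilon,f)$ that act within a vertical component.

**Lemma 6.** *The basic operations compute all intermediate classes in a product of contexts that occupy consecutive intervals labeled with their actions, in each of these cases:*

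- *The contexts have the form $(\epsilon,f)$ and occupy $|f|>0$ positions.*
- *The contexts $(u,v)$ have positive height and occupy $|u|$ positions, and the computation stops on leaving a given vertical component.*

*Proof.* Let $S$ be the set of all classes in the first case, and the given component in the second. Write $\|\gamma\|$ for the number of positions occupied by $\gamma$. Each context induces a partial map on $S$. This respects composition, since a component cannot be re-entered. For every map $\varphi$ that occurs, choose a context $\gamma_\varphi$ inducing it. Let $d$ be a common multiple of the numbers $|S|!\,\|\gamma_\varphi\|$.

Consider an automaton with states $S\times\mathbb Z_d$ and a sink. It has a letter $(\varphi,a,b)$ whenever some $\gamma$ induces $\varphi$ and $\|\gamma\|\equiv b-a\pmod d$. This letter sends $(\rho,a)$ to $(\varphi(\rho),b)$ when that is defined, and sends all other states to the sink. The endpoints of the intervals supply $a$ and $b$. So it suffices to show that the automaton is counter-free.

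Otherwise some context $\gamma$ with $d\mid\|\gamma\|$ permutes $k\ge2$ classes cyclically. Let $\varphi$ be its map, and let $\gamma'$ be the $(\|\gamma\|/\|\gamma_\varphi\|)$-th power of $\gamma_\varphi$. Then $\gamma'$ fixes these classes, and $\|\gamma'\|=\|\gamma\|$. In the first case this is a counter. In the second case, $\gamma^k$ and $\gamma'$ are loops in $S$ and have the same ratio. The right words of $\gamma$ and $\gamma'$ then also have equal length, and again we have a counter. ∎

**The Parser.** A **tree** is a factor of the input that is an internal symbol, or that extends from a call to its matching return. Any two trees are nested or disjoint. A tree is **short** if its length is at most $B$, and **long** otherwise.

We maintain a set of disjoint **finished** trees, with their endpoints marked and their classes stored there. A position or tree inside a finished tree is **covered**. Initially, the finished trees are the maximal short trees, which can be found locally. Each round has two steps.

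*Horizontal step.* Use Lemma 6 to compute the class of every maximal concatenation $f$ of adjacent finished trees. If $f$ is preceded by a call $a$ and followed by a return $b$, replace these trees by $afb$.

*Vertical step.* Let $T$ be a long finished tree whose class lies in a vertical component $S$ with ratio $\lambda$. Its **left stretch** extends leftwards until it meets an uncovered return, a long finished tree, or the boundary of the input. Its **right stretch** is defined symmetrically, stopping at uncovered calls. Each position lies in at most one stretch of each kind. An uncovered call in the left stretch matches an uncovered return in the right stretch exactly when the factor they delimit has height 0.

Let $D(x)$ be the height of the factor consisting of $T$, the $x$ symbols before it, and the $\lfloor x/\lambda\rfloor$ symbols after it. Symbols beyond the end count as internal. The position $x$ steps to the left of $T$ computes $D(x)-D(x-1)$ with constantly many reads.

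Fix a large constant $B'$. The automaton that sums these increments, and enters a sink on leaving $[-B',B']$, is counter-free. So each position of the left stretch learns $D(x)$, up to the first overflow. An uncovered call can then find its matching return, provided that return lies in the right stretch and within $B'$ of the end of the factor. It next reads the context $(af,f'b)$ that leads to its own tree from the next smaller tree containing $T$, provided $|f|,|f'|\le B$.

Lemma 6 now gives the classes of the successive ancestors of $T$, until one of these operations fails or the class leaves $S$. Replace $T$ by the last ancestor obtained, if any, and discard the short trees inside it. The new trees are disjoint, since each contains only one of the previous long trees.

This step reaches every ancestor whose class is in $S$. Up to such an ancestor, all side words $f,f'$ have length at most $B$, so they consist of short finished trees. The two ends of each ancestor satisfy (6), and consecutive left ends are at most $B+1$ apart. Hence $D$ stays bounded, and no operation fails if $B'$ is large enough.

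**Correctness.** Run as many rounds as there are classes. Accept if the word is a concatenation of finished trees whose combined class lies in $\mathcal L$. The empty word is handled separately. Finished trees always carry their correct classes, so only members of $\mathcal L$ are accepted.

Conversely, let the input be in $\mathcal L$. All its trees have live classes. Define the **rank** of a tree as the number of classes from which its class is reachable. Rank cannot decrease from a tree to an ancestor, and if it stays equal, their classes share a component. We show by induction that all trees of rank at most $j$ are covered after round $j$.

Let $T$ be a long tree of rank $j$, and let $T'$ be a minimal long subtree of $T$ of that rank. The children of $T'$ are short or have smaller rank, so they are covered before round $j$. After the horizontal step, some finished tree $T''$ contains $T'$. If $T''$ does not contain $T$, then $T'\subseteq T''\subsetneq T$. The classes of $T''$ and $T$ then share a vertical component, and the vertical step covers $T$. This completes the induction, so the input is accepted.

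**Decidability.** Every context is a product of contexts $(f,\epsilon)$, $(\epsilon,f)$ and $(a,b)$. Thus, for each map on the classes, we can write a context-free grammar for the words $u\#v$ such that $(u,v)$ induces that map. Use separate copies of the alphabet for $u$ and $v$. By Parikh's theorem, the possible triples of $|u|$, $|v|$ and height form an effectively semilinear set. The existence of either pattern is then a sentence of Presburger arithmetic. Since statement 2 trivially implies statement 1, Theorem 1 is proved. ∎

## 6 Results for Circuits

We now show that Theorem 1 cannot be derived from the inclusion of hard attention in $\mathrm{AC}^0$.

**Theorem 7.** *AGREE is in $\mathrm{AC}^0$.*

With Corollary 3, this separates the two models on a linear context-free language. It also refutes Conjecture 2.8 in the full version of Göller and Grosshans (2024).

Let $h(0)=\mathtt a$ and $h(1)=\mathtt{ac}$. A member of AGREE presents a bit string $z$ twice: as $h(z)$ on the left, and letter by letter in reverse on the right. We will match the positions of these two copies. Put $\ell=\lceil\log_2n\rceil$ and $\eta=\ell^{-10}$, and assume $n$ is large.

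A circuit reading $h(z)$ can test factors of $z$ for equality by comparing their images. It can therefore compare suffixes lexicographically, find common prefixes and least periods, and count the full repetitions of a period. It can also estimate distances in $z$ with relative error $\eta$. This uses the fact that $\mathrm{AC}^0$ circuits can count within a factor $1\pm\log^{-k}n$ for every fixed $k$ (Stockmeyer, 1983; Ajtai and Ben-Or, 1984). The idea is to tell any two prefixes of $z$ apart using only these operations.

**Configurations.** A configuration is an occurrence of a factor $v$ in $z$, together with integers $d_0\le d_1<d_2\le d_3=|v|$. Its two **families** consist of the prefixes of $v$ with lengths in $[d_0,d_1]$ and in $[d_2,d_3]$. Its **gap** is $g=d_2-d_1$, and its **spread** is $\kappa=(d_3-d_0)/g$.

**Probes.** A probe has a precision $e$, which is a power of two, and parameters $t,w\le\ell^7e$, which are multiples of $e$. Write $\varepsilon=e-1$. On a word $P$, the probe picks any points $s_1,s_2,s_3$ within $\varepsilon$ of
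$$|P|-t-w-2\varepsilon,\qquad |P|-t,\qquad |P|-t+w+2\varepsilon,$$
respectively. Both $[s_1,s_2)$ and $[s_2,s_3)$ thus have length between $w$ and $w+4\varepsilon$. Let $Y$ be the longest common prefix of the lexicographically greatest suffixes starting in these two intervals. According to its type, the probe returns:

1. the length $|P|$, using no points;
2. the ratio $(s_3-r)/\pi$, where $\pi$ is the least period of $P[s_1,s_3)$ and $r$ is minimal such that $P[r,s_3)$ has period $\pi$;
3. the length of the greatest suffix starting in $[s_1,s_2)$;
4. the distance to the end of $P$ from the first, or alternatively the last, occurrence of $Y1$ starting in $[s_1,s_3)$;
5. the word $Y$.

We allow relative error $\eta$ in types 1, 3 and 4, and additive error $3\eta$ in type 2. A circuit reading $h(z)$ achieves this. For type 2, it counts the full periods exactly and estimates the remaining fraction.

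A probe **separates** a configuration if its possible results on the two families lie on opposite sides of some multiple of $1/1000$. A probe of type 5 **reduces** one configuration to another if it always maps the two families into the two new families, in one fixed order.

**Lemma 8.** *Consider a configuration with $\kappa\le2$, and let $e$ be the largest power of two with $e-1\le g/\ell^2$. If $d_0<\ell^4g$, a probe of type 1 separates it. Otherwise, some probe of precision $e$ separates it or reduces it to a configuration of length at most $168g$ and spread at most $\kappa(1+O(\ell^{-2}))$.*

*In the last case, the new configuration is first-order definable in $z$ from $w$ and four positions of $v$ whose indices in $z$ are multiples of $e$. It lies within $O(g)$ of these positions.*

*Proof of Theorem 7.* Two distinct prefixes of $z$ form a configuration of spread 1. Apply Lemma 8 repeatedly. After a reduction, either type 1 separates, or the new gap is at most $168g/\ell^4$. So the process ends after $O(\ell/\log\ell)$ steps, and the spread stays below 2. Call the resulting sequence of probes and defining positions, with the final threshold, a **plan**.

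The plans belong to a set of polynomial size that depends only on $n$. The precisions $e_1\ge e_2\ge\cdots$ can be chosen in $2^{O(\ell)}$ ways. The other probe parameters have $\ell^{O(1)}$ choices per step. The defining positions have $n^{O(1)}$ choices at the first step and $(\ell e_j/e_{j+1})^{O(1)}$ choices at step $j+1$. The product telescopes to $n^{O(1)}$.

A circuit reading $z$ can test all these plans in parallel. It checks that each probe stays inside its words, that each reduction is correct and returns words of length at most $\ell^3e$, and that the last probe separates. These conditions are first-order with arithmetic. For every pair of prefixes, the circuit selects the first plan that passes.

A circuit reading $h(z)$ can execute this plan on either prefix. For $e\le8$, it considers all positions of $z$ as candidates for the points $s_i$. For larger $e$, it considers those whose image covers an index divisible by $e/8$. It takes the leftmost candidate whose estimated distance from the end of $P$ is within $e/4$ of the prescribed distance. Estimates in this range err by at most $e/8$. So such a candidate exists, and its true error is at most $3e/8$, hence at most $\varepsilon$ because it is an integer. The points of step $j+1$ lie within $\ell^{O(1)}e_j$ of those of step $j$. By the count above, there are polynomially many possible executions. The circuit tries them all and verifies their steps in parallel.

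Match a position $i$ of the left copy with a position $j$ of the right copy if, for every $j'\ne j$, the plan for $\{j,j'\}$ answers $j$ on the prefix ending at $i$. On members of AGREE, this gives exactly the true correspondence. Accept if the input is in $\{\mathtt a,\mathtt{ac}\}^*\{\mathtt b_0,\mathtt b_1\}^*$ and the matching is a bijection preserving order and bits. Only members can pass this check. ∎

*Proof of Lemma 8.* If $d_0<\ell^4g$, the lengths are estimated to within $g/4$, so type 1 separates. Otherwise, choose a multiple $w$ of $e$ in $[20g,21g]$. Call the last $\ell^4g$ positions of $v[0,d_0)$ the **zone**. For any point of the zone, a suitable $t$ places $s_2$ at distance less than $w/4$ from it on every word of both families. We call this **aiming** at the point.

*Periodic case.* Suppose a factor of length $8w$ in the zone has a period at most $3w$. Aim a probe of type 2, with width parameter $3w$, at its middle. The probed interval lies inside the factor and has length at least $6w$. By the Fine–Wilf theorem, its least period is that of the factor. So $\pi$ and $r$ are the same on all words of both families. The results on the two families differ by at least $(g-2\varepsilon)/(3w)-6\eta>1/100$.

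Otherwise, remove the last $8w$ positions from the zone. Two suffixes starting in the remainder, at distance at most $3w$, differ within their first $8w$ letters. Their order and common prefix are therefore the same in every word of both families, and in $z$. For windows $[j,j+w)$ in the zone, let $\sigma(j)$ be the greatest suffix of $v[0,d_0)$ starting in the window.

*A peak of $\sigma$.* Suppose $\sigma(j_1)<\sigma(j_2)>\sigma(j_3)$ for some $j_1<j_2<j_3$. The greatest suffix starting in $[j_1,j_3+w)$ then starts at some $r\in[j_1+w,j_3)$. In particular, it is greatest in $[r-w,r+w]$. A probe of type 3 aimed at $r+w/2$ returns $|P|-r$ to within $g/4$, and separates.

If there is no peak, $\sigma$ is nonincreasing and then nondecreasing. Restrict to the longer monotone part. Let $c(r)$ be the length of the common prefix of $\sigma(r)$ and $\sigma(r+1)$, or $\infty$ if they are equal. Let $Y(j)$ be the longest common prefix of $\sigma(j-w)$ and $\sigma(j)$. By monotonicity,
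$$|Y(j)|=\min_{j-w\le r<j}c(r)<8w .$$

*A valley of $|Y|$.* Suppose $|Y(j_1)|>|Y(j_2)|<|Y(j_3)|$ for some $j_1<j_2<j_3$. The minimum of $c$ on $[j_1-w,j_3)$ is then attained at some $r\in[j_1,j_3-w)$. All $\sigma(j)$ with $|j-r|\le w$ share a prefix $Y$ of length $c(r)$, and the next letter changes between $r$ and $r+1$.

A probe aimed at $r+w/2$ finds this $Y$. If $\sigma$ is nondecreasing, the first occurrence of $Y1$ in $[s_1,s_3)$ is at $r+w$. If $\sigma$ is nonincreasing, the last is at $r$. In either case, type 4 separates.

*Monotone case.* Otherwise $|Y|$ is monotone on an interval $J$ of length at least $\ell^4g/5$. The words $Y(j)$ and $Y(j+1)$ are both prefixes of $\sigma(j)$. So the words $Y(j)$ for $j\in J$ are all prefixes of the longest one. Moreover, $|Y(j)|\ne|Y(j+w)|$, since equality would require $\sigma(j-w)$, $\sigma(j)$ and $\sigma(j+w)$ to have three different letters at one index. If $[s_2-4\varepsilon,s_2+4\varepsilon]\subseteq J$, a probe of type 5 returns $Y(j)$ for some $j$ in this interval, because its two intervals are unions of windows.

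It remains to aim the probe without increasing the spread much. For $[a,b]\subseteq J$, let $\mu([a,b])=\bigl||Y(b)|-|Y(a)|\bigr|$. For $1\le k\le\ell^3+1$, let $A_k$ be the interval of radius $kw$ around the middle of $J$. Since $1\le\mu(A_k)\le n$, some $k$ satisfies $\mu(A_{k+1})\le2^{1/\ell^2}\mu(A_k)$. Put
$$I^-=[d_1+7\varepsilon,\,d_2-7\varepsilon],\qquad I^+=[d_0-7\varepsilon,\,d_3+7\varepsilon],$$
and write $|I^\pm|$ for their lengths. Sum over the integers $\tau$ for which $I^--\tau$ meets $A_k$. The corresponding intervals $I^+-\tau$ lie in $A_{k+1}$, so
$$\sum_\tau\mu(I^--\tau)\ge|I^-|\,\mu(A_k),\qquad \sum_\tau\mu(I^+-\tau)\le|I^+|\,\mu(A_{k+1}).$$
Some $\tau$ therefore has $\mu(I^--\tau)>0$ and
$$\frac{\mu(I^+-\tau)}{\mu(I^--\tau)}\le2^{1/\ell^2}\,\frac{\kappa g+14\varepsilon}{g-14\varepsilon}=\kappa\bigl(1+O(\ell^{-2})\bigr). \tag{7}$$

Choose $t$ within $\varepsilon$ of $\tau$. The probe returns some $Y(j)$ with $j$ within $6\varepsilon$ of $|P|-\tau$. For each family, round this range of $j$ outwards to positions whose indices in $z$ are multiples of $e$. We obtain intervals $[b_0,b_1]$ and $[b_2,b_3]$ with $[b_1,b_2]\supseteq I^--\tau$ and $[b_0,b_3]\subseteq I^+-\tau$.

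The new configuration consists of the longest word $Y(b_i)$, taken at the start of $\sigma(b_i)$, together with the four lengths $|Y(b_i)|$ in increasing order. Its length is below $8w\le168g$, and (7) bounds its spread. ∎

## 7 Discussion

Among visibly pushdown languages, unbounded depth is compatible with hard attention, and so is agreement between arbitrarily many nested pairs. Apart from modular counting, what matters is whether the partner of a symbol can be located by arithmetic on positions. Recognizability consequently depends on tokenization: AGREE and its fused variant have the same dependencies but fall on opposite sides of the boundary. Drift should be common in grammars of natural language, where the phrases surrounding an embedded clause vary in length.

Some restriction on the languages is necessary for a decidable criterion. Given a context-free grammar $G$ over $\Sigma$, consider $\mathrm{PARITY}\,\#\,\Sigma^*\cup\{0,1\}^*\#\,\mathcal L(G)$. It is recognized exactly when $G$ generates every word, which is undecidable. Whether Theorem 1 extends to deterministic context-free languages is left open.

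Our lower bound concerns attention that selects a single position. It does not apply to soft attention, which can recognize PARITY (Chiang and Cholak, 2022). It is also asymptotic, and gives no useful estimate of the lengths at which errors begin. The List Lemma holds for every input distribution and does not refer to grammars, so it may yield further limitations inside $\mathrm{AC}^0$.

## 8 Conclusion

A hard-attention transformer recognizes a visibly pushdown language exactly when the language has neither a counter nor drift. The criterion is decidable, and standard dot-product transformers attain it. The known failures on PARITY and on the Dyck languages are instances of the two patterns. The failure on center-embedded agreement shows that hard attention handles strictly less hierarchical structure than constant-depth circuits.

## References

- M. Ajtai and M. Ben-Or. 1984. A theorem on probabilistic constant depth computations. *STOC*.
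- R. Alur, V. Kumar, P. Madhusudan, and M. Viswanathan. 2005. Congruences for visibly pushdown languages. *ICALP*.
- P. Barceló, A. Kozachinskiy, A. W. Lin, and V. Podolskii. 2024. Logical languages accepted by transformer encoders with hard attention. *ICLR*. arXiv:2310.03817.
- D. A. M. Barrington, K. Compton, H. Straubing, and D. Thérien. 1992. Regular languages in NC¹. *JCSS* 44.
- S. Chaudhuri and J. Radhakrishnan. 1996. Deterministic restrictions in circuit complexity. *STOC*.
- D. Chiang and P. Cholak. 2022. Overcoming a theoretical limitation of self-attention. *ACL*.
- R. Cole and U. Vishkin. 1986. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70.
- V. Diekert and P. Gastin. 2008. First-order definable languages. In *Logic and Automata: History and Perspectives*.
- S. Göller and N. Grosshans. 2024. The AC⁰-complexity of visibly pushdown languages. *STACS*. Full version: arXiv:2302.13116.
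- M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL* 8.
- Y. Hao, D. Angluin, and R. Frank. 2022. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. *TACL* 10.
- H. Kamp. 1968. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA.
- D. Kempa and T. Kociumaka. 2019. String synchronizing sets: Sublinear-time BWT construction and optimal LCE data structure. *STOC*.
- D. Kleitman and K. Winston. 1982. On the number of graphs without 4-cycles. *Discrete Mathematics* 41.
- A. Krebs, K.-J. Lange, and M. Ludwig. 2015. Visibly counter languages and constant depth circuits. *STACS*.
- R. McNaughton and S. Papert. 1971. *Counter-Free Automata*. MIT Press.
- L. Ryvkin. 2025. Comparison of different unique hard attention transformer models by the formal languages they can recognize. arXiv:2506.03370.
- L. Stockmeyer. 1983. The complexity of approximate counting. *STOC*.
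- T. Tao. 2006. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics* 1.
- A. Yang, D. Chiang, and D. Angluin. 2024. Masked hard-attention transformers recognize exactly the star-free languages. *NeurIPS*.
- S. Yao, B. Peng, C. Papadimitriou, and K. Narasimhan. 2021. Self-attention networks can process bounded hierarchical languages. *ACL*.
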